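# Empirical coordination throughout the block: the exact cost of a small mean-square discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical coordination code is usually judged by the joint type it produces at the end of the block. We ask what rate is needed to stay coordinated all along the block. The pair counts are compared with their target values given the source, in Pearson's norm. The squared discrepancy must be at most $D$, both on average over time and at the final time. For every finite-alphabet target and fixed error probability $\epsilon$, when $D\to\infty$ and $D=o(n)$, the optimal rate is
$$I(U;V)+\sqrt{\mathbb V/n}\,Q^{-1}(\epsilon)+\Phi^2/(8D)+o(1/\sqrt n+1/D).$$
Here $\mathbb V$ is the variance in the achievability bound of Massicot, Cervia and Le Treust. The constant $\Phi$ is explicit in the support size and the canonical correlations of the target, and it changes form at correlation $1/2$. A codebook drawn i.i.d. from the action marginal has a strictly larger constant, unless the action is a function of the source. For a constraint on the maximal discrepancy, we determine the order of the cost but not its constant.

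## I. Introduction

In empirical coordination [1], [2], a decoder uses a rate-limited description of a source to choose actions whose joint type with the source is close to a target. Massicot, Cervia and Le Treust [3] analyzed an i.i.d. random codebook at finite blocklength and obtained an achievability bound with variance $\mathsf{Var}(\mathbb E[\imath(U;V)|U])$. They then proved a converse [4] and, for generic targets, the optimal second-order expansion [5]. Their tolerance allows the final counts to be off by much more than $\sqrt n$. Optimal codes exploit this slack, and the second-order term of [5] differs from that of [3].

These works inspect the counts only at time $n$. If the interaction is interrupted or evaluated earlier, the counts at that earlier time are the relevant ones. We therefore ask how much rate it takes to keep the discrepancy small throughout the block. To our knowledge this question has not been studied.

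Three classical problems are related to it. Without a rate constraint, bounded discrepancy is the chairman assignment problem [6]. Without a source, the entropy lost by controlling a running sum is the subject of dc-free coding [7], [8]. Tracking a Wiener process with mean-square error $D$ costs $2/(\pi^2D)$ nats per unit time [9]; see [10] for other norms. Our problem couples the last two effects. The running counts of a codeword must follow those of the source, while its individual letters also carry information about the source.

We resolve this coupling frequency by frequency. The converse uses a change of measure in the style of Kostina and Verdú [11], and each frequency reduces to Gaussian reverse water-filling [12, Ch. 10]. The achievability uses a random codebook whose low frequencies are shaped accordingly. Theorem 1 gives the optimal rate, and Theorem 2 gives the rate of the codebook of [3].

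### A. Notation

Logarithms are natural. The target $P=P_{UV}$ lives on a finite set $\mathcal U\times\mathcal V$, has support $\mathcal S$, and has positive marginals. The source $U^n$ is i.i.d. with law $P_U$, and $Q$ is the Gaussian tail function. We write
$$\imath(u;v)=\ln\frac{P(u,v)}{P(u)P(v)},\qquad \bar\imath(u)=\mathbb E[\imath(U;V)|U=u],\qquad \mathbb V=\mathsf{Var}(\bar\imath(U)),$$
$$\bar R(n,\epsilon)=I(U;V)+\sqrt{\mathbb V/n}\;Q^{-1}(\epsilon).$$
The last quantity is the bound of [3, Theorem 1] without its remainder.

Let $N(\cdot|\cdot)$ count occurrences. The *discrepancy* of $(u^n,v^n)\in\mathcal S^n$ at time $k$ is
$$S_k(u,v)=N(u,v|u^k,v^k)-N(u|u^k)P(v|u).$$
This is the quantity bounded in conditional typicality. Centering on the source's own counts removes fluctuations that no code can influence. We measure the discrepancy in Pearson's norm,
$$\|x\|^2=\sum_{(u,v)\in\mathcal S}\frac{x(u,v)^2}{P(u,v)}.$$

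The *canonical correlations* $\rho_1,\dots,\rho_{|\mathcal V|-1}\in[0,1]$ are the square roots of the eigenvalues of $g\mapsto\mathbb E[\mathbb E[g(V)|U]|V]$, acting on centered functions of $V$.

### B. Formulation of the problem

As in [3], the encoder observes all of $U^n$ and sends one of $M$ messages, which the decoder maps to $V^n$.

**Definition 1.** A pair $(u^n,v^n)$ is *$D$-steady* if it belongs to $\mathcal S^n$ and
$$\frac1n\sum_{k=1}^n\|S_k\|^2\le D,\qquad \|S_n\|^2\le D.$$
The rate $\mathsf R(n,D,\epsilon)$ is the least value of $\frac1n\ln M$ for which some code makes $(U^n,V^n)$ $D$-steady with probability at least $1-\epsilon$. The rate $R^\sharp(n,D,\epsilon)$ is defined likewise, with the probability averaged over codebooks whose letters are i.i.d. with law $P_V$.

Set $\phi(0)=0$ and
$$\phi(\rho)=\begin{cases}\dfrac1\pi\left[\Big(4-\rho-\dfrac1\rho\Big)\arcsin\dfrac{\rho}{1-\rho}+\dfrac{1+\rho}{1-\rho}\sqrt{1-2\rho}\right],&0<\rho<\frac12,\\[3mm] \dfrac12\Big(4-\rho-\dfrac1\rho\Big),&\frac12\le\rho\le1.\end{cases}$$
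Finally, let
$$p=|\mathcal S|-|\mathcal U|,\qquad \Phi=p-\sum_{i=1}^{|\mathcal V|-1}\big(1-\phi(\rho_i)\big).$$

**Theorem 1.** Fix $\epsilon\in(0,1)$. If $D_n\to\infty$ and $D_n=o(n)$, then
$$\mathsf R(n,D_n,\epsilon)=\bar R(n,\epsilon)+\frac{\Phi^2}{8D_n}+o\Big(\frac1{\sqrt n}+\frac1{D_n}\Big).$$

**Theorem 2.** Under the same assumptions,
$$R^\sharp(n,D_n,\epsilon)=\bar R(n,\epsilon)+\frac{p^2}{8D_n}+o\Big(\frac1{\sqrt n}+\frac1{D_n}\Big).$$

*Remark 1.* The appendix shows that $0<\phi(\rho)<1$ for $0<\rho<1$. Hence $\Phi<p$ unless every $\rho_i$ equals $1$, that is, unless $V$ is a function of $U$. For all other targets the i.i.d. codebook is suboptimal at second order when $D_n=O(\sqrt n)$. For a target of full support, $\Phi\ge(|\mathcal U|-1)(|\mathcal V|-1)$.

*Remark 2.* The two forms of $\phi$ correspond to two codebook designs. When $0<\rho_i<1/2$, our construction suppresses the $i$th canonical component of the codewords on a band of intermediate frequencies, and keeps it at lower and higher ones. This stop band closes at $\rho_i=1/2$.

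One may also bound every entry of the discrepancy at every time. Let $\mathsf R_\infty(n,\Delta,\epsilon)$ be the optimal rate when success means $(U^n,V^n)\in\mathcal S^n$ and $|S_k(u,v)|\le\Delta$ for all $k\le n$ and all $u,v$.

**Corollary 1.** Suppose that $\Phi>0$, $\Delta_n\to\infty$ and $\Delta_n=o(\sqrt n)$. There are $c_1,c_2>0$, depending only on $P$, such that for fixed $\epsilon\in(0,1)$,
$$\frac{c_1}{\Delta_n^2}-o(n^{-1/2})\le \mathsf R_\infty(n,\Delta_n,\epsilon)-\bar R(n,\epsilon)\le\frac{c_2}{\Delta_n^2}+o(n^{-1/2}).$$

Under these assumptions, the rate $\bar R+o(n^{-1/2})$ of [3] therefore suffices for coordination at all times if and only if $\Delta_n/n^{1/4}\to\infty$. In that case it is optimal.

### C. A numerical example

The example of [3] is the uniform law on $\{00,01,10\}$. It has $p=1$ and $\rho_1=1/2$, so it lies exactly at the transition. The optimal cost is $9/(128D)$, while the i.i.d. codebook pays $16/(128D)$.

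For two uniform bits with correlation $\rho\in[0,1)$, we have $p=2$ and $\Phi=1+\phi(\rho)$. This gives the following values.

| $\rho$ | 0 | 0.1 | 0.25 | 0.4 | 0.5 | 0.75 |
|---|---|---|---|---|---|---|
| $\phi(\rho)$ | 0 | 0.132 | 0.348 | 0.588 | 0.750 | 0.958 |
| optimal cost / i.i.d. cost | 0.250 | 0.320 | 0.454 | 0.630 | 0.766 | 0.959 |

## II. Proof of Theorem 1

### A. Further notation

Constants $C,C_1$ depend only on $P$. Let $H=\{x\in\mathbb R^{\mathcal S}:\sum x=0\}$, with Pearson's norm. Let $H_U$ and $H_V$ be its subspaces of elements of the form $f(u)P(u,v)$ and $g(v)P(u,v)$. Write $x^U$ and $x^V$ for the orthogonal projections on them, and put $x^\perp=x-x^U$. The space $H_U^\perp$ consists of the arrays with zero row sums and has dimension $p$.

To the pair $(u_t,v_t)$ associate $e_t=\delta_{u_tv_t}-P\in H$. Under $P$, this vector is centered with identity covariance. Its conditional means given $u_t$ and given $v_t$ are $e_t^U$ and $e_t^V$. In particular $e_t^U$ depends only on $u_t$, $e_t^V$ depends only on $v_t$, and $S_k=\sum_{t\le k}e_t^\perp$. By the Cauchy–Schwarz inequality,
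$$\Big|\sum_{t\le n}\imath(u_t;v_t)-\sum_{t\le n}\bar\imath(u_t)\Big|=\Big|\sum_{\mathcal S}S_n(u,v)\imath(u;v)\Big|\le C\|S_n\|.\tag{1}$$

We will cut time into sub-blocks of length $L$. Call $u^L$ *balanced* if $|N(u|u^k)-kP(u)|\le L^{3/4}$ for all $u$ and all $k\le L$. By Hoeffding's inequality, $U^L$ is unbalanced with probability at most $2|\mathcal U|Le^{-2\sqrt L}$.

We use the following form of the invariance principle [13]. Let $X_{L,1},\dots,X_{L,L}$ be independent, centered, uniformly bounded vectors. Suppose that $L^{-1}\sum_{t\le Ly}\mathsf{Cov}(X_{L,t})\to y\Gamma$ for each $y\in[0,1]$. Then the process $L^{-1/2}\sum_{t\le Ly}X_{L,t}$ converges in law, for the uniform topology, to a Brownian motion with covariance $\Gamma$. The limit is a standard Brownian motion on the indicated space in each of these cases:

1. $e_t^U$ on $H_U$ under $P_U^L$, and $e_t^V$ on $H_V$ under $P_V^L$;
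2. $e_t^\perp$ on $H_U^\perp$ under $P_{V|U}^L(\cdot|u^L)$, along any balanced sequences $u^L$;
3. $e_t-e_t^V$ on $H_V^\perp$ under $P_{U|V}^L(\cdot|v^L)$, provided $\max_{k,v}|N(v|v^k)-kP(v)|=o(L)$.

We refer to these as limits 1, 2 and 3. By summation by parts, any finite number of normalized sine coefficients of the increments converge jointly to independent standard Gaussian vectors. The same holds for cosine coefficients.

For $0<\rho<1$ and $\gamma>0$, put
$$\tau=1-\rho^2,\qquad \theta=\frac{\gamma\tau}{\rho^2+\gamma},\qquad \lambda=\frac{\rho^2(1+\gamma)^2}{\tau(\rho^2+\gamma)},$$
$$J_\rho(\gamma)=\tfrac12\big[\ln(\tau\max(\lambda,1))+\theta+\min(\lambda,1)-1\big].$$
With $d=p-\#\{i:\rho_i<1\}$ and a parameter $\mu\ge1$, define
$$J(\gamma)=\frac d2\ln(1+\gamma)+\sum_{i:\,0<\rho_i<1}J_{\rho_i}(\gamma),\qquad \gamma_\ell=\Big(\frac{\mu}{\pi\ell}\Big)^2,\qquad \Sigma_\mu=\sum_{\ell\ge1}J(\gamma_\ell).$$

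### B. Reduction to sub-blocks

The theorem follows from three lemmas, proved in the appendix and in Sections II-D and II-E. Inside a sub-block, $S_k$ denotes the discrepancy of that sub-block alone.

**Lemma 1.** $\Sigma_\mu/\mu\to\Phi/2$ as $\mu\to\infty$.

For the converse we use a cost that does not depend on the discrepancy inherited from the past:
$$c(u^L,v^L)=\frac{\mu^2}{2L^2}\min_{s\in H}\sum_{k=0}^{L-1}\|s+S_k\|^2.$$

**Lemma 2.** Fix $\mu$. For all large $L$ there are functions $j_L:\mathcal U^L\to\mathbb R$, bounded uniformly in $L$, such that $\mathbb E[j_L(U^L)]\ge\Sigma_\mu-2$ and, for every $v^L$,
$$\sum_{u^L}P^L_{U|V}(u^L|v^L)\,e^{j_L(u^L)-c(u^L,v^L)}\le1.\tag{2}$$

For the achievability we keep the inherited discrepancy in a small set. Let
$$\mathcal K=\{x\in H_U^\perp: x(u,v)\le1\text{ for all }(u,v)\},\qquad \mathcal K_L=\mu^{-1}\sqrt L\,\mathcal K.$$
The set $\mathcal K$ is a compact convex neighborhood of $0$ in $H_U^\perp$.

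**Lemma 3.** Fix $\mu$. There is $b_*\ge0$ with the following property. For all large $L$ there are a law $\nu_L$ on $\mathcal V^L$ and channels $W(\cdot|u^L,s)$, indexed by $s\in\mathcal K_L$, whose outputs satisfy $(u^L,V^L)\in\mathcal S^L$ and $s+S_L\in\mathcal K_L$. With input $U^L\sim P_U^L$, define
$$a=\ln\frac{W(V^L|U^L,s)}{\nu_L(V^L)}-\sum_{t\le L}\imath(U_t;V_t),\qquad b=\frac1{L^2}\sum_{k=1}^L\Big\|S_k-\frac kLS_L\Big\|^2.$$
As $L\to\infty$, uniformly in $s$, these variables have bounded second moments and satisfy
$$\mathbb E[b]\to b_*,\qquad \mathbb E[a]\le\Lambda_\mu-\tfrac12\mu^2b_*+o(1),$$
where $\Lambda_\mu=\Sigma_\mu+p\ln\mu+C$.

*Proof of Theorem 1.* Write $D=D_n$ and fix $\alpha>0$. The parameter $\mu$ stays fixed while $n\to\infty$.

*Converse.* Suppose first that $\Phi>0$. Let $L=\lceil2\mu D/\Phi\rceil$ and $K=\lfloor n/L\rfloor$; both tend to infinity. Let $T(u^n)$ be $\sum_t\bar\imath(u_t)$ plus the sum of $j_L$ over the $K$ complete sub-blocks.

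For a $D$-steady pair, the sub-block costs sum to at most $\mu^2nD/(2L^2)$. Moreover,
$$P_U^n(u^n)=P^n_{U|V}(u^n|v^n)\,e^{-\sum_t\imath(u_t;v_t)}.$$
Apply (1) and (2) to each codeword and sum over the codewords. For every code and every real $h$, this gives
$$\mathbb P[\text{success},\ T(U^n)\ge h]\le M\exp\Big(-h+C\sqrt D+\frac{\mu^2nD}{2L^2}\Big).\tag{3}$$

Take $h=n\bar R-\alpha\sqrt n+K(\Sigma_\mu-3)$. By Chebyshev's inequality, the sum of the $j_L$ exceeds $K(\Sigma_\mu-3)$ with probability tending to one. The central limit theorem then gives $\liminf\mathbb P[T\ge h]>\epsilon$. This also holds when $\mathbb V=0$, since then $\sum_t\bar\imath(U_t)=n\bar R$.

For codes with error at most $\epsilon$, the left side of (3) is therefore bounded away from zero. Since $\sqrt D=o(\sqrt n)$,
$$\ln M\ge n\bar R-2\alpha\sqrt n+\frac nD\Big(\frac{\Phi(\Sigma_\mu-3)}{2\mu}-\frac{\Phi^2}8-o(1)\Big).$$
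By Lemma 1, the coefficient of $n/D$ tends to $\Phi^2/8$ as $\mu\to\infty$. When $\Phi=0$, the same argument applies with no sub-blocks and no cost term.

*Achievability.* Let $C_1=\max_{x\in\mathcal K}\|x\|$ and
$$a_*=\Lambda_\mu-\tfrac12\mu^2b_*,\qquad b'=\Big(\sqrt{b_*}+\frac{C_1+1}\mu\Big)^2.$$
We claim that $a_*b'<\Phi^2/8+\alpha$ for large $\mu$. This is clear if $a_*\le0$. Otherwise $a_*=O(\mu)$ and $b_*=O(1/\mu)$, so $a_*b'=a_*b_*+O(\mu^{-1/2})$. The arithmetic–geometric mean inequality gives $a_*b_*\le\Lambda_\mu^2/(2\mu^2)$, which tends to $\Phi^2/8$ by Lemma 1. Fix such a $\mu$.

Split the block into $K=\lceil nb'/D\rceil$ sub-blocks whose lengths differ by at most one, with the shorter ones first. All lengths are asymptotic to $L=D/b'$. Let $\nu$ be the product of the laws of Lemma 3. Let $W^{(n)}$ apply the channels of Lemma 3 in succession, with $s$ the discrepancy accumulated so far. The ordering of the lengths ensures that $s$ is always admissible.

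Let $a_i,b_i$ be the variables of the $i$th sub-block. Lemma 3 controls their moments conditionally on the past. Chebyshev's inequality for martingales shows that, with probability tending to one,
$$\sum_i a_i\le K(a_*+o(1)),\qquad \sum_ib_i\le K(b_*+o(1)).\tag{4}$$

Within a sub-block, the accumulated discrepancy is the vector appearing in $b_i$ plus a convex combination of its two endpoint values. The latter has norm at most $(C_1+o(1))\sqrt L/\mu$. On the event (4), Minkowski's inequality therefore gives
$$\Big(\frac1n\sum_{k\le n}\|S_k\|^2\Big)^{1/2}\le\sqrt L\Big(\sqrt{b_*}+\frac{C_1}\mu+o(1)\Big)\le\sqrt D.$$
The bound on the endpoints also gives $\|S_n\|\le\sqrt D$.

Now take $h=n\bar R+\alpha\sqrt n+(\Phi^2/8+\alpha)n/D$. Let $\mathcal G$ be the set of $D$-steady pairs with $\ln(W^{(n)}/\nu)\le h$. By (1), (4) and the central limit theorem, $\limsup\mathbb P[\mathcal G^c]<\epsilon$.

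Draw $M=\lceil ne^h\rceil$ independent codewords from $\nu$. One codeword is $D$-steady with $u^n$ with probability $\Pi(u^n)\ge e^{-h}W^{(n)}(\mathcal G|u^n)$. As in [3, Lemma 1], the average error is $\mathbb E[(1-\Pi(U^n))^M]$. For $x,y\in[0,1]$ we have $(1-xy)^M\le1-x+e^{-My}$ [12, Lemma 10.5.3]. The average error is thus at most $\mathbb P[\mathcal G^c]+e^{-n}$, which is less than $\epsilon$ for large $n$. Since $\alpha$ is arbitrary, the theorem follows. ∎

### C. The Gaussian problem at one frequency

Let $G$ and $Z$ be standard Gaussian vectors on $H$ and $H_V^\perp$, respectively.

**Lemma 4.** Fix $\gamma>0$.

(a) There is a function $q$ on $H_U$, the sum of a constant and a positive semidefinite quadratic form, such that $\mathbb E[q(G^U)]=J(\gamma)$ and, for every $y\in H_V$,
$$\mathbb E\exp\Big(q\big((y+Z)^U\big)-\frac\gamma2\|(y+Z)^\perp\|^2\Big)\le1.$$

(b) For every $\alpha>0$ there is a continuous function $r$ on $H_V$, bounded between two positive constants, such that $\mathbb E[r(G^V)]=1$ and
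$$-\mathbb E\ln\mathbb E\big[r(G^V)e^{-\gamma\|G^\perp\|^2/2}\,\big|\,G^U\big]\le J(\gamma)+\alpha.$$

*Proof.* Choose an orthonormal basis $(g_i)$ of $H_V$ with $\langle g_i^U,g_j^U\rangle=\rho_i^2\delta_{ij}$. The spaces $\mathrm{span}(g_i,g_i^U)$ are mutually orthogonal and invariant under both projections. They are planes when $0<\rho_i<1$ and lines otherwise. Their orthogonal complement lies in $H_V^\perp$ and splits into lines in $H_U$ and lines in $H_U^\perp$. Since $\dim H_U^\perp=p$, there are $d$ lines of the last kind.

Both claims factor over this decomposition: we add the functions $q$ and multiply the functions $r$. We first allow $r$ to be a ratio of Gaussian densities.

*Lines.* On a line in $H_U$, take $q=0$ and $r=1$. On each of the $d$ lines in $H_U^\perp\cap H_V^\perp$, take $q=\frac12\ln(1+\gamma)$ and $r=1$. On a line with $\rho_i=0$, take $q=0$, and let $r$ be the density of $\mathcal N(0,\sigma^2)$ relative to $\mathcal N(0,1)$. Its contribution to (b) is $\frac12\ln(1+\gamma\sigma^2)$, which vanishes as $\sigma\to0$.

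*Planes.* Use the coordinates $\zeta=\langle x,g_i^U\rangle/\rho$ and $\eta=\langle x,g_i\rangle$, where $\rho=\rho_i$. Under $G$, they are standard normal with correlation $\rho$. Also $\|x^\perp\|^2=(\eta-\rho\zeta)^2/\tau$. Expanding the squares gives
$$(\zeta-\rho\eta)^2+\gamma(\eta-\rho\zeta)^2=\tau\big[\theta\zeta^2+\lambda(\zeta-\kappa\eta)^2\big],\qquad \kappa=\frac{\rho^2+\gamma}{\rho(1+\gamma)}.$$
Let $\varphi$ be the standard normal density. Divide the conditional density of $\zeta$ given $\eta$ by $\varphi(\zeta)$, and multiply by $e^{-\gamma\|x^\perp\|^2/2}$. The result is
$$k(\zeta,\eta)=\tau^{-1/2}\exp\Big(\frac{1-\theta}2\zeta^2-\frac\lambda2(\zeta-\kappa\eta)^2\Big).$$
Write $\lambda_+=\max(\lambda,1)$ and $\lambda_-=\min(\lambda,1)$, and set
$$q(\zeta)=\tfrac12\ln(\tau\lambda_+)+\tfrac12(\theta+\lambda_--1)\zeta^2.$$
Its mean is $J_\rho(\gamma)$. Its quadratic coefficient is positive, because $\theta>0$ and $\theta+\lambda=(1+\gamma\rho^2)/\tau>1$. Since $1-\lambda_-+\lambda=\lambda_+$,
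$$\int\varphi\, k\,e^{q}\,d\zeta=\sqrt{\frac{\lambda_+}{2\pi}}\int\exp\Big(-\frac{1-\lambda_-}2\zeta^2-\frac\lambda2(\zeta-\kappa\eta)^2\Big)d\zeta\le1.$$
This proves (a).

For (b), choose $r$ so that $\kappa\eta\sim\mathcal N(0,\sigma^2)$ under the density $r\varphi$. The inner expectation in (b) is then
$$\int k\,r\varphi\,d\eta=\frac1{\sqrt{\tau(1+\lambda\sigma^2)}}\exp\Big(\frac{\zeta^2}2\Big[1-\theta-\frac{\lambda}{1+\lambda\sigma^2}\Big]\Big).$$
As $\sigma^2$ decreases to $(\lambda_+-1)/\lambda$, the mean of minus its logarithm tends to $J_\rho(\gamma)$. The limiting variance is zero when $\lambda\le1$, which is the stop band of Remark 2.

*Truncation.* Replace $r$ by $r_A=\min(\max(r,1/A),A)$ and let $A\to\infty$. Then $\mathbb E[r_A]\to1$, and $r_A\ge\min(r,A)\uparrow r$. By Jensen's inequality, the left side of (b) is finite for $\min(r,1)$. Monotone convergence now shows that $r_A/\mathbb E[r_A]$ satisfies (b), with an arbitrarily small additional loss. ∎

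Jensen's inequality in (b) gives $J\ge0$. Averaging (a) over a standard Gaussian $y$ gives $\mathbb E[e^{q(G^U)}]\le(1+\gamma)^{p/2}$. A second use of Jensen's inequality then yields
$$0\le J(\gamma)\le\tfrac p2\ln(1+\gamma).\tag{5}$$

### D. Bounding what one codeword can cover

*Proof of Lemma 2.* Let $\xi_\ell=\sqrt{2/L}\sum_{t=1}^L\sin(\pi\ell t/L)\,e_t$. For every $s$, summation by parts gives
$$\xi_\ell^\perp=-2\sin\frac{\pi\ell}{2L}\cdot\sqrt{\frac2L}\sum_{k=0}^{L-1}\cos\frac{\pi\ell(k+1/2)}L\,(s+S_k).$$
These normalized cosine vectors are orthonormal for $1\le\ell<L$. Bessel's inequality therefore gives, for $m<L$,
$$c(u^L,v^L)\ge\sum_{\ell\le m}\frac{\gamma_\ell}2\|\xi_\ell^\perp\|^2.\tag{6}$$

Let $q_\ell$ be given by Lemma 4(a) at $\gamma_\ell$. Choose $m$ and $A$ so large that
$$F(\zeta_1,\dots,\zeta_m)=\min\Big(A,\sum_{\ell\le m}q_\ell(\zeta_\ell)\Big)$$
has mean greater than $\Sigma_\mu-1$ under the standard Gaussian law. The function $F$ is bounded and Lipschitz. Put $j_L=F(\xi_1^U,\dots,\xi_m^U)-1$ on balanced sequences, and $j_L=\min(\inf F,0)-1$ on the others. Limit 1 gives $\mathbb E[j_L]\ge\Sigma_\mu-2$ for large $L$.

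Suppose that (2) fails for some $v^L$, along an infinite set of lengths. Then for each of these lengths there is $u^L$ with $(u^L,v^L)\in\mathcal S^L$ and $j_L(u^L)>c(u^L,v^L)$. This $u^L$ is balanced, and $c(u^L,v^L)\le A$.

The increments of $S_k$ are bounded. If $\max_k\|S_k\|=h$ is large, then for every $s$ there are at least $h/C$ indices with $\|s+S_k\|\ge h/4$. Thus $c\le A$ forces $h=O(L^{2/3})$. Since $u^L$ is balanced, $N(v|v^k)=kP(v)+o(L)$ uniformly in $k$, and limit 3 applies to $v^L$.

Under $P^L_{U|V}(\cdot|v^L)$, each $\xi_\ell$ is therefore a deterministic vector of $H_V$ plus a noise term. The noise terms converge to independent copies of $Z$. Since $j_L\le F-1$ everywhere, (6) bounds the left side of (2) by
$$e^{-1}\,\mathbb E\exp\Big(F(\xi_1^U,\dots,\xi_m^U)-\sum_{\ell\le m}\frac{\gamma_\ell}2\|\xi_\ell^\perp\|^2\Big).$$
The integrand is bounded and Lipschitz. We may thus replace the noise by its limit, with an error $o(1)$ that is uniform in the deterministic vectors. By Lemma 4(a), the bound is at most $e^{-1}+o(1)$, a contradiction. ∎

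### E. Shaping the random codebook

*Proof of Lemma 3.* Here we use $\xi_\ell=\sqrt{2/L}\sum_{t=1}^L\cos(\pi\ell t/L)\,e_t$. Choose $m\ge1$ with $\sum_{\ell>m}\frac p2\ln(1+\gamma_\ell)\le1$. For $\ell\le m$, let $r_\ell$ be given by Lemma 4(b) at $\gamma_\ell$, with $\alpha=1/m$. The product $r=\prod_{\ell\le m}r_\ell(\xi_\ell^V)$ depends only on $v^L$. Define
$$\nu_L=\frac{r\,P_V^L}{z_L},$$
where $z_L$ is the normalizing constant. By limit 1, $z_L\to1$.

*Balanced inputs.* Define
$$W(v^L|u^L,s)=\frac{P^L_{V|U}(v^L|u^L)\;r\;e^{-\mu^2b/2}\;\mathbf 1\{s+S_L\in\mathcal K_L\}}{z(u^L,s)},$$
where $z(u^L,s)$ normalizes. Then
$$a=-\ln z(u^L,s)+\ln z_L-\tfrac12\mu^2b.\tag{7}$$

Consider any sequence of balanced inputs and states along which $s/\sqrt L\to s_0\in\mathcal K/\mu$ and $(\xi_\ell^U)_{\ell\le m}\to\zeta$. Let $B$ be the Brownian motion of limit 2, and put $w_\ell=\sqrt2\int_0^1\cos(\pi\ell y)\,dB(y)$. The vectors $B(1),w_1,w_2,\dots$ are independent standard Gaussians on $H_U^\perp$. Under $P^L_{V|U}$, we have jointly in law $S_L/\sqrt L\to B(1)$, $\xi_\ell^\perp\to w_\ell$, and
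$$b\to b_\infty=\int_0^1\|B(y)-yB(1)\|^2dy=\sum_{\ell\ge1}\frac{\|w_\ell\|^2}{\pi^2\ell^2}.$$

Write $\omega_\zeta=e^{-\mu^2b_\infty/2}\prod_{\ell\le m}r_\ell((\zeta_\ell+w_\ell)^V)$. The integrands below are bounded, and the boundary of $\mathcal K$ has measure zero. Hence
$$z(u^L,s)\to\mathbb E[\omega_\zeta]\;\mathbb P[s_0+B(1)\in\mathcal K/\mu],\qquad \mathbb E_W[b\,|\,u^L]\to\frac{\mathbb E[b_\infty\omega_\zeta]}{\mathbb E[\omega_\zeta]}.\tag{8}$$
The probability in (8) is at least a positive constant, depending only on $P$, times $\mu^{-p}$.

Because $r$ is bounded below, the same limit argument shows that $z(u^L,s)$ is bounded away from zero, uniformly over balanced $u^L$, all $s$ and large $L$. It is also bounded above. Since $b^2e^{-\mu^2b/2}$ is bounded, so are the conditional second moments of $b$ and, by (7), of $a$.

*Unbalanced inputs.* Here $W$ is deterministic. On reading $u$, it outputs some $v$ with $(u,v)\in\mathcal S$ whose current entry in $s+S_k$ is nonpositive. Such a $v$ exists because the row sums to zero. That entry rises by at most one, and no other entry rises. The path therefore stays in $\mathcal K_L$ as soon as $\sqrt L\ge\mu$. We have $b=O(1)$ and $|a|=O(L)$, so these inputs contribute $o(1)$ to the first two moments.

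*Averaging over the source.* By compactness, it suffices to treat sequences of states with $s/\sqrt L$ convergent. The limits in (8) are continuous in $\zeta$ and hold along arbitrary sequences, so they are uniform on bounded sets of $\zeta$. By limit 1, we may average them over a standard Gaussian $\zeta$. The second limit does not involve $s_0$, and its average defines $b_*$.

Finally, $\mathbb E[\omega_\zeta]$ factors over $\ell$, so Lemma 4(b) gives
$$-\mathbb E_\zeta\ln\mathbb E[\omega_\zeta]\le\sum_{\ell\le m}J(\gamma_\ell)+1+\sum_{\ell>m}\frac p2\ln(1+\gamma_\ell)\le\Sigma_\mu+2.$$
Together with (7) and (8), this is the required bound on $\mathbb E[a]$. ∎

## III. Performance of the i.i.d. codebook

*Proof of Theorem 2.* Let $\Sigma_\mu^\sharp=\sum_\ell\frac p2\ln(1+\gamma_\ell)$. As in the appendix, $\Sigma^\sharp_\mu/\mu\to p/2$.

For the achievability, take $r_\ell=1$ in Section II-E. Then $\nu_L=P_V^L$, and Lemma 3 holds with $\Sigma_\mu^\sharp$ in place of $\Sigma_\mu$. The argument of Section II-B bounds the error averaged over codebooks, so it gives the upper bound on $R^\sharp$.

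For the converse, choose $m$ with $\sum_{\ell\le m}\frac p2\ln(1+\gamma_\ell)\ge\Sigma^\sharp_\mu-1$. By (6) and limit 2, for large $L$ and every $u^L$,
$$\sum_{v^L}P^L_{V|U}(v^L|u^L)e^{-c(u^L,v^L)}\le e^{-j_L^\sharp(u^L)},\qquad j^\sharp_L=(\Sigma_\mu^\sharp-2)\,\mathbf 1\{u^L\text{ balanced}\}.$$
Define $T$ with $j_L^\sharp$ in place of $j_L$. On $\mathcal S^n$ we have $P_V^n=P^n_{V|U}e^{-\sum\imath}$. By (1), an i.i.d. codeword is therefore $D$-steady with $u^n$ with probability at most
$$\exp\Big(-T(u^n)+C\sqrt D+\frac{\mu^2nD}{2L^2}\Big).$$
The union bound gives (3) for the averaged probability. The rest of the converse is unchanged, with $p$ in place of $\Phi$. ∎

*Proof of Corollary 1.* A successful pair is $D$-steady with $D=\Delta_n^2\sum_{\mathcal S}1/P(u,v)$. Theorem 1 then gives the lower bound.

For the upper bound, use the i.i.d. codebook and sub-blocks of length $L\sim\Delta_n^2/(5|\mathcal V|^2)$, again with the shorter ones first. Start each sub-block at some $s\in\sqrt L\,\mathcal K$. For a balanced input, condition $P^L_{V|U}$ on the path $s+S_k$ staying in $2\sqrt L\,\mathcal K$ and ending in $\sqrt L\,\mathcal K$. By limit 2 and the compactness of $\mathcal K$, this event has probability bounded away from zero. For an unbalanced input, use the deterministic rule of Section II-E.

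Elements of $\mathcal K$ have entries of modulus at most $|\mathcal V|$, so the constraint holds at all times. The variable $a$ is bounded on balanced inputs and is $O(L)$ on the others. Hence $\sum_ia_i\le Cn/\Delta_n^2$ with probability tending to one. The last step of Section II-B completes the proof. ∎

## Appendix: Proof of the technical lemma

*Proof of Lemma 1.* The function $x\mapsto J(x^{-2})$ is continuous. By (5), it is dominated by a decreasing integrable function. Its Riemann sums with step $\pi/\mu$ therefore converge:
$$\frac{\Sigma_\mu}\mu\to\frac1\pi\int_0^\infty J(x^{-2})\,dx.$$
We have $\int_0^\infty\ln(1+y^2/x^2)\,dx=\pi y$ for $y>0$, and $\Phi=d+\sum_{\rho_i<1}\phi(\rho_i)$. It remains to show that $\int_0^\infty2J_\rho(x^{-2})\,dx=\pi\phi(\rho)$ for $0<\rho<1$.

At $\gamma=x^{-2}$,
$$2J_\rho=\theta+\ln(\tau\lambda)+(\lambda-1-\ln\lambda)\mathbf 1\{\lambda<1\},$$
$$\theta=\frac{\tau}{1+\rho^2x^2},\qquad \tau\lambda=\frac{(1+x^{-2})^2}{1+(\rho x)^{-2}}.$$
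The first two terms of $2J_\rho$ integrate to
$$\frac{\pi\tau}{2\rho}+2\pi-\frac\pi\rho=\frac\pi2\Big(4-\rho-\frac1\rho\Big).$$
The condition $\lambda<1$ reads $\rho^4x^4-(1-3\rho^2)x^2+\rho^2<0$. It has no solution for $\rho\ge1/2$, which settles that case.

For $\rho<1/2$, the condition holds on an interval $(x_-,x_+)$ with
$$x_-x_+=\frac1\rho,\qquad x_+-x_-=\frac{(1+\rho)\sqrt{1-2\rho}}{\rho^2}.$$
By the subtraction formula for the tangent, both $\arctan x$ and $\arctan(\rho x)$ increase across this interval by the same angle,
$$\psi=\arctan\frac{\sqrt{1-2\rho}}\rho=\frac\pi2-\arcsin\frac\rho{1-\rho}.$$
Since $\lambda-1=\rho^2(1+x^{-2})/\tau-\theta$,
$$\int_{x_-}^{x_+}(\lambda-1)\,dx=\frac{1+\rho}{1-\rho}\sqrt{1-2\rho}-\frac\tau\rho\psi.$$
Since $\ln\lambda$ vanishes at both endpoints, integration by parts gives
$$-\int_{x_-}^{x_+}\ln\lambda\,dx=\int_{x_-}^{x_+}\Big(\frac2{1+\rho^2x^2}-\frac4{1+x^2}\Big)dx=\Big(\frac2\rho-4\Big)\psi.$$
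Adding the three contributions and using $\sin\psi=\sqrt{1-2\rho}/(1-\rho)$, we obtain
$$\int_0^\infty2J_\rho\,dx=\Big(4-\rho-\frac1\rho\Big)\Big(\frac\pi2-\psi\Big)+(1+\rho)\sin\psi=\pi\phi(\rho).\qquad∎$$

It remains to check the bounds of Remark 1. For $\rho<1/2$, both coefficients in the last formula are at most $3/2$, and $\sin\psi\le\psi$. Thus $\phi(\rho)\le3/4$. For $1/2\le\rho<1$, we have $1-\phi(\rho)=(1-\rho)^2/(2\rho)>0$. Finally, the argument for (5), applied to a single plane, gives $J_\rho\ge0$. Since $J_\rho(\gamma)\to\infty$ as $\gamma\to\infty$, it follows that $\phi(\rho)>0$.
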